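# Which Monomial Integrals over the Unitary Group Are Computable in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify families of monomial integrals over $U(n)$ by the cost of evaluating them exactly. Let $p$ be the degree of a monomial, and $\tau$ the least number of rows and columns which together contain all its matrix elements. A formula built from $\tau\times\tau$ determinants gives the integral in $(p+1)^{O(\tau^2)}$ arithmetic steps. The fan, Z and X integrals of Aubert and Lam all have $\tau\le2$. Conversely, every family of diagrams with unbounded $\tau$ is #P-hard when arbitrary non-negative multiplicities are allowed. The Weingarten function is #P-hard as well. Under the exponential time hypothesis, the exponent $\tau^2$ is optimal up to a logarithm.

## I. Introduction

The Haar integral
$$
\langle m|m'\rangle=\int(dU)\prod_{i,j}(U^*_{ij})^{m_{ij}}\,U_{ij}^{\,m'_{ij}}\tag{1}
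$$
over $U(n)$ is needed in lattice gauge theory, random matrix theory and quantum information. It vanishes unless $m$ and $m'$ have the same row sums and the same column sums, which we assume throughout. Their common total $p\ge1$ is the *degree*. The *diagram* of (1) has a dot for each row and each column that occurs, and a line $ij$ whenever $m_{ij}+m'_{ij}>0$.

Group theory turns (1) into a sum over pairs of permutations [3,4], with up to $(p!)^2$ terms. Aubert and Lam [1] proposed to avoid such sums by using invariance and unitarity. They obtained product formulas for the fan and Z diagrams, and a recursion for the X diagram. Their sequel [2] treats the double fans. It also tabulates, in low degrees, the *stack integrals*
$$
\int(dU)\,|U_{11}|^{2m_1}\cdots|U_{kk}|^{2m_k}\tag{2}
$$
and the *primitive integrals* $\xi(\sigma)=\int(dU)\prod_{i=1}^pU^*_{ii}U_{i\sigma(i)}$, $\sigma\in S_p$, which are the values of the Weingarten function.

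Later work includes a recursion in the number of columns [5], expansions and two-row formulas for $O(n)$ [6], a reduction to random reflections [7], and general software [8]. These works do not determine for which diagrams the long sums can be avoided.

We settle that question here. A *cover* is a set of dots meeting every line, and $\tau$ denotes the size of a smallest cover. By König's theorem, $\tau$ is also the largest number of disjoint lines, and a smallest cover can be found in polynomial time. Fans have $\tau=1$. The Z, fanned Z, X and double-fan diagrams have $\tau\le2$.

The input will always be the monomial written out factor by factor, together with $n$ in binary. Thus polynomial time means polynomial in $p$ and $\log 2n$. Hardness refers to polynomial-time Turing reductions. The exponential time hypothesis (ETH) is used in its equivalent form [10]: for some $\delta>0$, 3-SAT with $s$ clauses cannot be decided in time $O(2^{\delta s})$.

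**Theorem.**

1. *Every integral (1) is given by (13), (15) and (16) below. These can be evaluated exactly in $(p+1)^{O(\tau^2)}(\log2n)^{O(1)}$ bit operations.*
2. *Exact evaluation of the stack integrals is #P-hard. So is that of the primitive integrals.*
3. *Assume ETH. For some $\epsilon>0$, no algorithm evaluates all the integrals (1) in time $2^{\epsilon\tau^2}(p\log2n)^{O(1)}$. Nor can the exponent $O(\tau^2)$ in part 1 be replaced by $o(\tau^2/\log\tau)$.*

**Corollary.** *Take any set of diagrams, and allow arbitrary multiplicities, including zero, on their lines. If $\tau$ is bounded on the set, the integrals can be evaluated in polynomial time. Otherwise their evaluation is #P-hard.*

Indeed, a set with unbounded $\tau$ has arbitrarily many disjoint lines, so it contains every stack.

The criterion is analogous to the one found by Curticapean and Marx for counting subgraphs [11]. Characters of $S_p$ are known to be hard [12], and we use the idea of that proof for the primitive integrals. The stacks need more, namely the hardness of counting contingency tables with margins written in unary. This is known for binary margins [13] and has been conjectured for unary ones (see [14]). We know of no published proof, so we give one.

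Counting tables is an integration over a torus. That commutative problem is treated first, in Sec. II. The generating function of (1) is introduced in Sec. III A, and the three parts of the theorem are proved in Secs. III B to III D. Standard group-theoretical facts are collected in Appendix A.

## II. Integration over a Torus

Let $z=(z_1,\dots,z_q)$ with $q\ge2$. The coefficient $[z^\rho]f$ of a Laurent polynomial $f$ is the integral of $z^{-\rho}f$ over $U(1)^q$. We consider products of power sums first, and then products of complete symmetric polynomials.

### A. Power sums

Take $3q$ items with positive integer weights $w_j$ of total $qB$. Assume that
$$
\text{any set of fewer than }3g\text{ items weighs less than }gB\qquad(1\le g\le q).\tag{3}
$$
The coefficient
$$
\Pi=[z_1^B\cdots z_q^B]\prod_{j=1}^{3q}\big(z_1^{w_j}+\cdots+z_q^{w_j}\big)\tag{4}
$$
counts the packings of the items into $q$ labeled bins of weight $B$ each. By (3), every bin then holds three items.

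We show that $\Pi$ is #P-hard when the weights are written in unary. The reduction is of the standard type [15]. It starts from counting perfect matchings in a bipartite graph, which is #P-hard [9].

Let the graph have $q$ edges and no isolated vertices, with vertices $1,\dots,\nu$ on each side. For each edge $(u,v)$ create an edge item, a left item labeled $u$, and a right item labeled $v$. Give them the vectors
$$
(1,0,0,\nu-u,\nu-v,0),\qquad(0,1,0,u,0,\eta),\qquad(0,0,1,0,v,1-\eta).
$$
Here $\eta=1$ for a marked item and $\eta=0$ otherwise. Exactly one left item and one right item of each label are marked. The vectors add up to $q$ times the target $(1,1,1,\nu,\nu,1)$.

Read the vectors as integers in base $q\nu+1$, so that no carries occur in any sum of items. Let $H$ be one more than their total. Add $H$ to each of them to get $w_j$, and add $3H$ to the target to get $B$. Then (3) holds, and all numbers are polynomially bounded.

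A bin of weight $B$ consists of an edge item $(u,v)$, a left item labeled $u$ and a right item labeled $v$. The last two are both marked or both unmarked. The marked bins therefore form a perfect matching. Each perfect matching arises from $q!\prod(\deg-1)!$ packings, where the product runs over all vertices. Hence $\Pi$ determines the number of perfect matchings.

### B. Flows

Put $x_g=z_{g+1}/z_g$ for $1\le g<q$. All rational functions will be expanded in powers of the $x_g$. If $\gamma\in\mathbb Z^q$ has sum zero, then
$$
z^\gamma=\prod_gx_g^{-(\gamma_1+\cdots+\gamma_g)}.
$$

Let $\Gamma$ be a directed multigraph on $\{1,\dots,q\}$ without loops, and define
$$
D_\Gamma=\prod_{j\to j'}\frac{z_j}{z_j-z_{j'}} .
$$
An arrow $j\to j'$ *rises* if $j<j'$, and *falls* otherwise. With $y=z_{\max(j,j')}/z_{\min(j,j')}$, a rising arrow contributes $1+y+y^2+\cdots$, and a falling arrow contributes $-(y+y^2+\cdots)$.

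**Lemma.** *Suppose $\Gamma$ has a directed path from $g$ to $g+1$ for every $g<q$. For integers $L\ge1$, the constant term of $z^{L\gamma}D_\Gamma$ is a polynomial in $L$, of degree at most the number of arrows. At $L=0$ this polynomial equals $1$ if all arrows rise and all partial sums of $\gamma$ are non-negative. Otherwise it equals $0$ there.*

This is a relative of the vanishing properties of vector partition functions in [17]. We prove it from three textbook facts [16]:

- A flow polytope with integer net flows has integer vertices.
- The number of lattice points in the $L$th dilate of a non-empty lattice polytope is a polynomial in $L$. Its degree is the dimension, and its constant term is $1$.
- On the span of the indicator functions of polytopes there is a linear functional $\chi$ which equals $1$ on every non-empty polytope.

*Proof.* Let $P$ be the set of non-negative real flows $(u_e)$ with net outflow $\gamma_i$ at each vertex $i$. Here each arrow carries its flow from its smaller end to its larger end, whatever its orientation. Thus $P$ is bounded. For a set $E$ of falling arrows, let $P_E$ be the face on which $u_e=0$ for all $e\in E$. Then
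$$
\sum_E(-1)^{|E|}\,1_{P_E}=1_{P^\circ},
$$
where $P^\circ$ is the part of $P$ on which every falling arrow has positive flow.

Apart from a factor $-1$ for each falling arrow, the constant term counts the lattice points in $LP^\circ$. It is therefore a polynomial in $L$. Up to the same sign, its value at $0$ is $\sum_E(-1)^{|E|}\chi(P_E)$.

Suppose all arrows rise. Then the value is $\chi(P)$, and every arrow $g\to g+1$ is present. So $P$ is non-empty exactly when the partial sums of $\gamma$ are non-negative.

Suppose some arrow falls. By hypothesis it lies on a directed cycle. Let $d$ be the vector equal to $+1$ on the rising arrows of this cycle, $-1$ on its falling arrows, and $0$ elsewhere. Both signs occur, and $d$ has zero net flow at every vertex.

A line parallel to $d$ thus meets $P^\circ$ in the empty set or in a half-open interval, and $\chi$ vanishes on both. If $\pi$ is the projection along $d$, this says that $\sum_E(-1)^{|E|}1_{\pi(P_E)}=0$. Applying $\chi$ gives $\sum_E(-1)^{|E|}\chi(P_E)=0$. ∎

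### C. Complete symmetric polynomials

Let $h_k$ be the sum of all monomials of degree $k$ in $z$. Then
$$
T(\rho,\mu)=[z^\rho]\prod_jh_{\mu_j}
$$
counts the non-negative integer matrices with row sums $\rho$ and column sums $\mu$. We shall prove that *$T(\rho,\mu)$ is #P-hard when $\rho$ and $\mu$ are written in unary.* The idea is to let the margins grow linearly with a parameter $L$, and then to extrapolate to $L=0$.

#### 1. partial fractions

For $J\subset\{1,\dots,q\}$ let $z_J=\prod_{j\in J}z_j$, and write $J_g=\{1,\dots,g\}$. Let $\Gamma(i,J)$ be the star with one arrow for each $j\ne i$. That arrow is $j\to i$ if $j\in J$, and $i\to j$ otherwise.

The classical identity $h_k=\sum_iz_i^{k+q-1}/\prod_{j\ne i}(z_i-z_j)$ gives, for $k\ge|J|$,
$$
z_J\,h_{k-|J|}=\sum_{i=1}^q(-1)^{|J\setminus\{i\}|}\,z_i^k\,D_{\Gamma(i,J)}.\tag{5}
$$
Two properties follow from the definition of the star.

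(a) For every $i$ and every $1\le g<q$, the star $\Gamma(i,J_g)$ has a directed path from $g$ to $g+1$.

(b) All arrows of $\Gamma(i,J)$ rise if and only if $J=J_{i-1}$ or $J=J_i$.

Reversing the falling arrows in the case $J=J_q$ of (5), we also get
$$
z_{J_q}h_{k-q}=\sum_{i=1}^q(-1)^{i-1}z_i^k\Big(\prod_{g=i}^{q-1}x_g^{\,q-g}\Big)D_{\Gamma(i,J_i)}.\tag{6}
$$

#### 2. the tables

Take weights as in Sec. II A. Set $R=4q^2$ and $M=qR$. Let $t_i=MB+R$ for $i<q$, and $t_q=MB$. For $L\ge q^2$ define
$$
\Theta(L)=[z^{Lt}]\ \prod_{g=1}^{q-1}\Big\{x_g^{-3g(q-g)}\big(z_{J_g}h_{L-g}\big)^R\Big\}\ \prod_{j=1}^{3q}\big(z_{J_q}h_{LMw_j-q}\big).\tag{7}
$$
This is a number $T(\rho,\mu)$. Its column sums are the subscripts of the $h$'s, and its row sums are the positive integers
$$
\rho_i=Lt_i-3q-R(q-i)+3(2i-q-1).
$$
We claim that for $L\ge q^2$ the function $\Theta$ agrees with a polynomial $\widehat\Theta$ of degree at most $4q^4$, and that
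$$
\widehat\Theta(0)=(-1)^{q(q-1)/2}\,\Pi.\tag{8}
$$
Granting this, $\Pi$ is obtained by interpolation from $4q^4+1$ table counts with polynomially bounded margins. That proves the hardness of $T$.

#### 3. proof of the claim

Expand the last product in (7) by (6). A term is specified by a map $f$ from the items to $\{1,\dots,q\}$. Let $N_g$ be the number of items with $f(j)\le g$, and $W_g$ their total weight. The explicit powers of $x_g$ combine into $x_g^{c_g}$, where
$$
c_g=(q-g)(N_g-3g).
$$
We call the remaining $R(q-1)$ factors $z_{J_g}h_{L-g}$ the *auxiliary* factors.

Suppose first that $N_g<3g$ for some $g$. Then $W_g\le gB-1$ by (3). Expand the auxiliary factors by (5). Up to sign, each resulting contribution is the constant term of an expression $z^{L\gamma}x^cD_\Gamma$ with
$$
\gamma_1+\cdots+\gamma_g\le M(gB-1)+R(q-1)-g(MB+R)<0.
$$
Every monomial of this expression contains $x_g$ to a power at least $L+c_g\ge q^2-\frac34q^2>0$. Such an $f$ contributes nothing.

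For every other $f$ we have $0\le c_g\le3(q-1)^2<R$ for all $g$. Absorb one factor $x_g$ into each of $c_g$ copies of $z_{J_g}h_{L-g}$. In those copies $J_g$ becomes $J_{g-1}\cup\{g+1\}$. At least one copy is left unchanged for each $g$.

Now expand all auxiliary factors by (5). Up to a sign independent of $L$, each contribution is the constant term of some $z^{L\gamma}D_\Gamma$. Here $\gamma$ and $\Gamma$ do not depend on $L$, and $\Gamma$ has $(q-1)(3q+R(q-1))\le4q^4$ arrows. By (a), the unchanged copies supply the paths required by the Lemma. This proves polynomiality.

At $L=0$ only terms without falling arrows survive. By (b), no auxiliary factor can have been changed, so $N_g=3g$ for all $g$. The sign coming from (6) is then $(-1)^{q(q-1)/2}$.

Again by (b), each auxiliary factor of index $g$ must use the term $i=g$ or $i=g+1$ of (5). These two terms have opposite signs. If $u$ of the $R$ factors use $i=g$, then
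$$
\gamma_1+\cdots+\gamma_g=M(W_g-gB)+u-R.
$$
The choices for different $g$ are independent. Since $R$ is even, the Lemma gives for each $g$ the factor
$$
\sum_{\substack{0\le u\le R\\ u\ge R-M(W_g-gB)}}(-1)^u\binom Ru .
$$
If $W_g<gB$ the sum is empty. If $W_g>gB$ it is $(1-1)^R=0$. If $W_g=gB$ it is $1$. The maps $f$ which remain are exactly the packings counted by $\Pi$, and (8) follows.

## III. Integration over the Unitary Group

### A. The generating function

For a matrix $m$ write $m!=\prod m_{ij}!$ and $X^m=\prod X_{ij}^{m_{ij}}$. Let $(a)_s=a(a+1)\cdots(a+s-1)$.

For a partition $\lambda$ of $p$, let $d_\lambda$ and $\chi_\lambda$ be the dimension and character of the corresponding representation of $S_p$. Let $s_\lambda(Z)$ be the Schur function of the eigenvalues of $Z$, and put $(n)_\lambda=\prod_{(i,j)\in\lambda}(n+j-i)$. The character expansion, recalled in Appendix A, gives
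$$
\langle m|m'\rangle=m!\,m'!\,[X^mY^{m'}]\,\Phi_p(XY^T),\qquad
\Phi_p(Z)=\frac1{p!}\sum_\lambda\frac{d_\lambda\,s_\lambda(Z)}{(n)_\lambda}.\tag{9}
$$
The sum runs over the partitions of $p$ with at most $n$ rows. Entries of $X$ and $Y$ which do not correspond to lines may be set to zero.

For $n\ge p$ the integral is therefore $m!\,m'!\,F(n)/p!$, where
$$
F(n)=\sum_{\lambda\vdash p}\frac{d_\lambda C_\lambda}{(n)_\lambda},\qquad C_\lambda=[X^mY^{m'}]\,s_\lambda(XY^T).\tag{10}
$$
Every $\lambda$ fits into a $p\times p$ square. So $F(n)\prod_{i,j=1}^p(n+j-i)$ is a polynomial of degree at most $p^2-p$. Hence *the integrals for $n=p,\dots,p^2$ determine the rational function $F$ in polynomial time.*

### B. Diagrams with a small cover

#### 1. reduction of the matrix

Relabel so that the first $r$ rows and the first $c$ columns form a cover. Then we may take
$$
X=\begin{pmatrix}X_0&X_1\\X_2&0\end{pmatrix}
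=\begin{pmatrix}1_r&0\\0&X_2\end{pmatrix}\begin{pmatrix}X_0&X_1\\1_c&0\end{pmatrix},\tag{11}
$$
with $X_0$ of size $r\times c$, and similarly for $Y$. Put $G=X_1Y_1^T$ and $H=Y_2^TX_2$.

Move the first factor in (11) cyclically to the end of the product $XY^T$. This shows that $XY^T$ has the same non-zero eigenvalues as
$$
Z=\begin{pmatrix}X_0Y_0^T+G&X_0H\\Y_0^T&H\end{pmatrix}.\tag{12}
$$
So $\Phi_p(XY^T)=\Phi_p(Z)$ is a polynomial in the $(r+c)^2$ entries of $X_0,Y_0,G,H$, however many dots the diagram has.

Subtracting $X_0$ times the second block row of $1-vZ$ from the first gives
$$
\sum_{s\ge0}h_s(Z)\,v^s=\det\begin{pmatrix}1-vG&-X_0\\-vY_0^T&1-vH\end{pmatrix}^{-1}.\tag{13}
$$

#### 2. the multiple-fan relation

The dots outside the cover enter only through $G$ and $H$. For a column $j>c$ and an $r\times r$ matrix of variables $y$, let
$$
\phi_j(y)=\sum_k\frac{y^k}{k!}.
$$
The sum runs over the non-negative integer $r\times r$ matrices $k$ with row sums $(m_{ij})_{i\le r}$ and column sums $(m'_{ij})_{i\le r}$.

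For a row $i>r$ define $\psi_i(y')$ in the same way. It uses $c\times c$ matrices with row sums $(m'_{ij})_{j\le c}$ and column sums $(m_{ij})_{j\le c}$. Write
$$
\prod_{j>c}\phi_j(y)=\sum_K\alpha_K\,y^K,\qquad\prod_{i>r}\psi_i(y')=\sum_{K'}\beta_{K'}\,y'^{K'}.\tag{14}
$$

We have
$$
\exp\Big(\sum_{i,i'}y_{ii'}G_{ii'}\Big)=\prod_{j>c}\exp\Big(\sum_{i,i'}y_{ii'}X_{ij}Y_{i'j}\Big).
$$
The coefficient in $G^K$ of the required monomial in $X_1,Y_1$ is therefore $K!\,\alpha_K$. The same argument applies to $H$. By (9),
$$
\langle m|m'\rangle=m!\,m'!\sum_{K,K'}K!\,K'!\,\alpha_K\,\beta_{K'}\,
\big[X_0^{m_0}Y_0^{m'_0}G^KH^{K'}\big]\,\Phi_p(Z).\tag{15}
$$
Here $m_0$ and $m_0'$ are the $r\times c$ corners of $m$ and $m'$, and the entries of $X_0,Y_0,G,H$ are treated as independent variables.

For $r=2$, $c=0$ this is the double-fan relation of [2]. For $c=0$ and general $r$ it is the unitary counterpart of the elementary expansion in [6].

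#### 3. the cost

Take a smallest cover, so that $r+c=\tau\le\min(n,p)$. Appendix A shows that
$$
\sum_{p\ge0}\Phi_p(Z)=\det_{1\le i,j\le\tau}\left[\sum_{s\ge0}\frac{h_s(Z)}{(s+i-j)!\,(n-j+1)_s}\right],\tag{16}
$$
where the reciprocal factorial of a negative integer is zero. The monomials selected in (15) have total degree $p$ in $Y_0,G,H$. They can therefore be read off from (16), and only $s\le p$ is needed.

Compute with polynomials in at most $\tau^2$ variables, discarding every monomial with an exponent above $p$. Such a polynomial has at most $(p+1)^{\tau^2}$ coefficients. The work consists of three tasks:

- listing and multiplying at most $2p$ non-trivial factors in (14);
- expanding two determinants, each with $\tau!\le p^\tau$ terms;
- inverting the series in (13) up to order $p$.

Together they take $(p+1)^{O(\tau^2)}$ arithmetic operations.

Multiply each non-trivial $\phi_j$ and $\psi_i$ by $p!$, and the $j$th column of (16) by $(2p)!\,(n-j+1)_p$. Until the final division, all numbers are then integers with $p^{O(1)}\log2n$ digits. This proves part 1.

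**example: the X integrals**

The Z formula of [1] gives the stack with two multiplicities $a,b$ as
$$
\frac{a!\,b!\,(n-1)_{a+b}}{(n)_{a+b}(n-1)_a(n-1)_b}.
$$
This determines $\Phi_p$ on diagonal $2\times2$ matrices, and hence on all $2\times2$ matrices. Using the Chu–Vandermonde identity
$$
\sum_j\frac1{j!\,(a-j)!\,(b-j)!\,(\nu)_j}=\frac{(\nu)_{a+b}}{a!\,b!\,(\nu)_a(\nu)_b}
$$
with $\nu=n-1$, we find
$$
\Phi_p(G)=\frac1{(n)_p}\sum_j\frac{(\det G)^j({\rm Tr}\,G)^{p-2j}}{j!\,(p-2j)!\,(n-1)_j}.
$$

Now let $r=2$ and $c=0$, with row sums $p_1$ and $p_2$. A matrix $K$ in (15) is fixed by the common value $e$ of its off-diagonal entries, so write $\alpha_K=\alpha_e$. The same identity with $\nu=n-1+e$ gives
$$
\langle m|m'\rangle=\frac{m!\,m'!}{(n)_p(n-1)_{p_1}(n-1)_{p_2}}\sum_e(-1)^e\,e!\,(n-1)_{p-e}\,\alpha_e .
$$
This covers all X integrals and double fans; compare [2,6]. For the exchange integral of degree two only $\alpha_1=1$ survives. The result is $-1/(n(n^2-1))$, as in [1].

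### C. Primitive and stack integrals

#### 1. isolating a rectangle

Let $p=qb$ with $b\ge q$, and let $\square$ be the partition with $q$ rows of length $b$.

The factor $n+b-q$ in $(n)_\lambda$ comes from the boxes $(i,i+b-q)$. It occurs at least $q$ times only if $\lambda$ contains the box $(q,b)$. As $\lambda$ has $qb$ boxes, this forces $\lambda=\square$. Therefore
$$
\lim_{n\to q-b}(n+b-q)^qF(n)=d_\square\,C_\square\prod_{\substack{(i,j)\in\square\\ j-i\ne b-q}}\frac1{q-b+j-i}.\tag{17}
$$
The number $d_\square$ is given by the hook formula. By Sec. III A, polynomially many integrals of one monomial thus yield its coefficient $C_\square$.

#### 2. the primitive integrals

For $\xi(\sigma)$, eq. (10) holds with $C_\lambda=\chi_\lambda(\sigma)$. Take the weights of Sec. II A. Let $\sigma$ have cycle lengths $qw_j$, and let $b=qB$. The Frobenius character formula gives
$$
\chi_\square(\sigma)=[z_1^b\cdots z_q^b]\sum_{\pi\in S_q}{\rm sgn}(\pi)\prod_iz_i^{\,i-\pi(i)}\prod_j\big(z_1^{qw_j}+\cdots+z_q^{qw_j}\big).
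$$
A permutation $\pi$ contributes only if $q$ divides every $i-\pi(i)$, so only the identity does. Hence $C_\square=\Pi$; this is the device used for characters in [12]. By (17) and Sec. II A, the primitive integrals are #P-hard.

#### 3. the stack integrals

For the stack (2), $X$ and $Y$ are diagonal. Then $C_\lambda$ is a monomial coefficient of $s_\lambda$, namely the Kostka number $K_{\lambda,(m_1,\dots,m_k)}$.

Let $\rho=(\rho_1,\dots,\rho_q)$ and $\mu=(\mu_1,\dots,\mu_N)$ be margins with the same total $|\rho|$. Put $b=|\rho|+q$, and take the stack with multiplicities
$$
\mu_1,\dots,\mu_N,\ b-\rho_1,\dots,b-\rho_q .
$$
Its degree is $qb$. We use the classical relation between rectangular Kostka numbers and tables, whose derivation is short [18].

In a semistandard tableau of shape $\square$ with this content, the entries up to $N$ form a tableau of some shape $\lambda$. The remaining boxes, turned through a half-turn, have the shape $\lambda^c=(b-\lambda_q,\dots,b-\lambda_1)$. Since
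$$
s_{\lambda^c}(z)=(z_1\cdots z_q)^b\,s_\lambda(z_1^{-1},\dots,z_q^{-1}),
$$
they can be filled in $K_{\lambda,\rho}$ ways.

Every partition of $|\rho|$ with at most $q$ rows fits into $\square$. The Cauchy identity now gives
$$
C_\square=\sum_\lambda K_{\lambda,\mu}K_{\lambda,\rho}=T(\rho,\mu).\tag{18}
$$
The degree $qb$ is polynomial in the unary size of the margins. By (17) and Sec. II C, the stack integrals are #P-hard. This completes part 2.

The fan relation of [1] opens each line of a stack into simple lines, at the cost of a known factorial. So integrals of products of *distinct* factors $|U_{ij}|^2$ are #P-hard too.

### D. The exponent

Take a 3-SAT formula with $s$ clauses. We may assume that each clause has three distinct variables. We shall construct a monomial with $p=O(s)$ and $\tau=O(\sqrt s)$ such that
$$
\lim_{n\to\infty}n^{3p/2}\langle m|m'\rangle\ne0\quad\Longleftrightarrow\quad\text{the formula is satisfiable}.\tag{19}
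$$
By Sec. III A, the limit is obtained in polynomial time from at most $p^2$ integrals with $n\le p^2$. Either algorithm in part 3 would then decide the formula in time $O(2^{\delta s})$, provided in the first case that $\epsilon$ is small enough. So (19) proves part 3.

Storing a truth value on a closed surface is an idea of Holyer [20]. The merging of vertices in step 2 is a harmonious coloring, which has been used for lower bounds of this kind before [21].

#### 1. squares

For a variable with $l\ge1$ occurrences, take the oriented surface of a $1\times1\times3l$ box, tiled by unit squares. Color its vertices alternately black and white. For an oriented square $S$, let $S^+$ be its two edges running from black to white, and $S^-$ the other two. Each edge of the box is a $+$ edge of one adjacent square and a $-$ edge of the other.

Remove the interior of every third square along one long wall, making $l$ holes. The holes are disjoint, and no edge joins two of them. The remaining squares are connected through shared edges.

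For each clause take a new oriented square $C$, with alternately colored vertices. Glue to it one hole from each of its three variables, respecting the colors. Preserve the orientation for a positive literal, and reverse it for a negative one. The vertices and edges now form a simple bipartite graph, with $v=O(s)$ vertices and maximum degree at most $8$.

Give each remaining square of a box the capacity $d=1$, and each clause square the capacity $d=2$. A square in *state* $a\in\{0,\dots,d\}$ puts a load $a$ on each of its $+$ edges, and a load $d-a$ on each of its $-$ edges. The *target* load is $2$ on the edges in $C^+$, $3$ on those in $C^-$, and $1$ on all other edges.

The targets equal to $1$ are met exactly when all squares of each box have a common state. We read this state as the truth value of the variable. Suppose a clause then has $t$ true literals, and its square has state $a$. The total loads on its $+$ and $-$ edges are $3-t+a$ and $t+2-a$. They meet their targets exactly when $a=t-1$, which is an allowed state exactly when $t\ge1$.

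Hence all the targets can be met if and only if the formula is satisfiable.

#### 2. merging the vertices

We label the vertices with $O(\sqrt v)$ labels, so that different edges receive different pairs of labels.

First partition the black vertices greedily into at most $57$ classes, so that no two vertices of a class have a common neighbor. Split the classes into pieces of size at most $\lceil\sqrt v\rceil$, and give each piece its own label.

Say that two white vertices conflict if they have neighbors with the same label. Each conflicts with at most $64\lceil\sqrt v\rceil$ others. A greedy choice among $O(\sqrt v)$ new labels gives conflicting vertices different labels. The resulting labeling has the required property.

#### 3. the monomial

Use the labels as the rows of $U$. They form a cover, so $\tau=O(\sqrt s)$. The columns are of two kinds.

- For each square of capacity $d$, take a column with $m=d$ in its two black rows and $m'=d$ in its two white rows.
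- For each edge, take a column with $m$ in its white row and $m'$ in its black row, both equal to its target.

All other multiplicities are zero.

The total load at a vertex does not depend on the states. All targets can be met formally if the clause state $a=-1$ is permitted. It follows that $m$ and $m'$ have equal row sums. Their column sums are equal by construction. The degree $p$ is twice the sum of the targets, so it is even and $O(s)$.

Apply (15) with $c=0$. For the column of a square, the matrices $k$ in $\phi_j$ are exactly the states of that square. For the column of an edge there is a single matrix $k$.

Thus $\alpha_K\ge0$, and $\alpha_K>0$ exactly when $K$ has the following form. Its (black, white) entries are the loads of some choice of states, its (white, black) entries are the targets, and its other entries vanish. By step 2, different edges occupy different entries. The formula is therefore satisfiable exactly when $\alpha_K>0$ for some *symmetric* $K$.

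Finally, use the expansion
$$
\Phi_p(G)=\frac1{p!}\sum_{\sigma\in S_p}\xi(\sigma)\prod_{\text{cycles }o\text{ of }\sigma}{\rm Tr}\,G^{|o|}\qquad(n\ge p).\tag{20}
$$
For a fixed $\sigma$ with $k$ cycles, $n^{2p-k}\xi(\sigma)$ tends to a non-zero limit as $n\to\infty$. This limit is a signed product of Catalan numbers depending only on the cycle type [4].

Our matrices $K$ have zero diagonal, so permutations with a fixed point do not contribute. The others have at most $p/2$ cycles, with equality only when all cycles have length two. The limit in (19) is thus a non-zero multiple of
$$
\sum_KK!\,\alpha_K\,[G^K]\,({\rm Tr}\,G^2)^{p/2}.
$$
The coefficient of $G^K$ here is positive if $K$ is symmetric, and zero otherwise. This proves (19), and with it the theorem.

## IV. Conclusion

The fan, Z and X integrals are the first members of a hierarchy ordered by the size of a smallest cover. Each level can be evaluated in polynomial time, for every $n$ and any number of dots. Unless all #P functions are computable in polynomial time, no other family of diagrams with free non-negative multiplicities has this property. Under ETH, the growth of the exponent along the hierarchy is determined up to a logarithm.

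We have not removed that logarithm. Nor have we excluded a running time $f(\tau)(p\log2n)^{O(1)}$ with $f$ growing at least as fast as $2^{\epsilon\tau^2}$. The corresponding classification for the orthogonal group is not addressed here.

## Appendix A: Group-Theoretical Formulas

The facts about symmetric functions used here can be found in [18].

The Frobenius formula gives $({\rm Tr}\,V)^p=\sum_\lambda d_\lambda s_\lambda(V)$. The representation $\lambda$ of $U(n)$ has dimension $d_\lambda(n)_\lambda/p!$. Schur orthogonality then yields, as in the appendix of [1],
$$
\int(dU)\,({\rm Tr}\,XU^\dagger)^p\,({\rm Tr}\,UY^T)^p=(p!)^2\,\Phi_p(XY^T).
$$
The coefficient of $X^mY^{m'}$ on the left is $(p!)^2\langle m|m'\rangle/(m!\,m'!)$. This is (9).

Next use
$$
s_\lambda(G)=\frac1{p!}\sum_{\sigma\in S_p}\chi_\lambda(\sigma)\prod_o{\rm Tr}\,G^{|o|}.
$$
It shows that the coefficient of $\prod_{i=1}^pG_{i\sigma(i)}$ in $s_\lambda(G)$ is $\chi_\lambda(\sigma)$. For $n\ge p$ we therefore have
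$$
\xi(\sigma)=\frac1{p!}\sum_\lambda\frac{d_\lambda\chi_\lambda(\sigma)}{(n)_\lambda},
$$
and (20) follows.

To obtain (16), let $Z$ have size $\tau\le n$. Only partitions with at most $\tau$ rows contribute. Put $l_a=\lambda_a-a$, so that $l_1>\cdots>l_\tau\ge-\tau$. With $h_s=0$ for $s<0$, we have
$$
s_\lambda=\det_{a,j}\big[h_{l_a+j}\big],\qquad
\frac{d_\lambda}{|\lambda|!}=\det_{a,i}\Big[\frac1{(l_a+i)!}\Big],\qquad
\frac1{(n)_\lambda}=\prod_{a=1}^\tau\frac{(n-a)!}{(n+l_a)!}.
$$
The Cauchy–Binet formula converts the sum over all $\lambda$ into
$$
\prod_{j=1}^\tau(n-j)!\ \det_{i,j}\left[\sum_{l\ge-\tau}\frac{h_{l+j}(Z)}{(l+i)!\,(n+l)!}\right].
$$
Setting $s=l+j$ gives (16). It is a form of the known Bessel determinant for the one-link integral [19] which does not require the eigenvalues of $Z$.
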